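# Sharp Weights and Complexity Bounds for Lexicographic Multi-Objective Convex Polynomial Programming over Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the lexicographic minimization, over a polyhedron, of $l$ globally convex polynomials of degree at most $d$. On a polytope and for even $d\ge4$, scalarization with weights $1,w,\dots,w^{l-1}$ is proved to miss the optimal set by $O(w^\gamma)$, where $\gamma=2^{l-1}/(d-1)^l$. The exponent is the best possible for every $l\ge2$. Infinitesimal weights therefore give the right answer on every polytope, whereas some quartic problems require doubly exponential ratios from any choice of real weights.

For rational data, a point within distance $\varepsilon$ of the optimal set, when this is nonempty, is computed in time polynomial in the input length, $\log(1/\varepsilon)$ and $(d/2)^l$. The last quantity disappears for objectives given as affine functions plus positive combinations of even powers of Euclidean norms of affine maps. In general it cannot be removed unless PosSLP, the sign problem for arithmetic circuits, is solvable in polynomial time: with an unrestricted number of convex quartic objectives, even approximation to constant accuracy is PosSLP-hard.

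## 1. Introduction

Lexicographic programming minimizes a list of objectives, each over the minimizers of its predecessors. Scalarization replaces the list by a weighted sum, so that one run of a single-objective solver suffices. For linear programs, suitable finite weights are exact [3]. Already for squared penalties no finite weight need be exact [8].

Non-Archimedean methods avoid the choice by taking infinitesimal weights. This was done for the simplex method in [2], and by Fiaschi and Cococcioni [1] for an interior point method that handles convex quadratic objectives. The latter work gives numerical evidence that real weights are hard to tune, and proposes to move on to harder convex problems. Three questions arise. Do infinitesimal weights remain correct beyond quadratic objectives? Can they do something that real weights of reasonable length cannot? Does a tractable class of convex problems stay tractable when priorities are added?

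The literature on hierarchical minimization gives convergence results under conditions on the parameters or on the regularity of the problem [4, 5, 6]. Stability of the related max-min problem is studied in [7]. On the complexity side, the closest result is due to Slot, Steurer and Wiedmer [9], who approximate the minimum of *one* convex polynomial over a polyhedron in polynomial time. Repeated use of their algorithm does not settle the lexicographic problem, because an error at one level changes the feasible set of all later levels.

This work answers the three questions for convex polynomial objectives and linear constraints.

1. **Infinitesimal weights are correct on polytopes, with a sharp error.** For even $d\ge4$ and $l\ge2$, the worst order of the error is exactly $w^{2^{l-1}/(d-1)^l}$ (Theorems 2 and 3).
2. **Real weights can need exponentially many digits.** This happens for quartic objectives with bounded integer coefficients, at constant accuracy, however the weights are tuned (Theorem 4).
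3. **The number of priorities governs the complexity.** For rational data and fixed degree, the optimum can be approximated in $2^{O(l)}$ times polynomial time. Quadratic and norm-type objectives do not contribute to the exponential factor (Theorem 1). Conversely, $O(\tau)$ convex quartic objectives encode the sign of any arithmetic circuit of depth $\tau$, with a constant gap (Theorem 5).

Several ingredients have precedents. Lemmas 1 and 2 are effective forms of known growth and error bounds for convex polynomials [9, 16, 17]. Lemma 3 is the sign-compatible decomposition used in the proximity theorems of [14, 15]. PosSLP was introduced in [10] and reduced to exact semidefinite feasibility in [12]. Magnifying a tiny gap by repeated roots is an idea of Etessami and Yannakakis [11]. The difficulty here is to perform both the arithmetic and the magnification with globally convex polynomials and no constraints.

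Section 2 fixes the notation and recalls the tools. Section 3 studies how one priority level reacts to the previous ones. Section 4 proves the upper bounds, Section 5 presents four families of worst-case instances, and Section 6 concludes.

## 2. Reviewing lexicographic convex polynomial programming

### 2.1. Description of the problem

Let $P=\{x\in\mathbb R^n:Ax\le b\}$, and let $f_1,\dots,f_l$ be polynomials that are convex on all of $\mathbb R^n$. Convexity is assumed and is never tested. Put $d_k=\max(2,\deg f_k)$ and, unless stated otherwise, $d=\max_kd_k$. Define
$$X_0=P,\qquad X_k=\operatorname*{argmin}_{x\in X_{k-1}}f_k(x),\qquad X^*=X_l .$$
The scalarized objective is
$$F_w=f_1+wf_2+\dots+w^{l-1}f_l .$$
Norms and distances are Euclidean. A *polytope* is a nonempty bounded polyhedron.

**Definition 1 (Norm type).** An objective is of *norm type* if it is supplied with a representation
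$$f_k(x)=c_0+c^Tx+\sum_{j=1}^{J}\omega_j\|B_jx-b_j\|^{2p_j},$$
where $\omega_j>0$, $B_j\ne0$, and the $p_j$ are positive integers. Put $\kappa_k=1$ if $f_k$ is of norm type, and $\kappa_k=d_k/2$ otherwise. Finally, put
$$\kappa=\kappa_1\cdots\kappa_l\le(d/2)^l .$$

Thus linear objectives, quadratic objectives, and sums of even powers of residuals all have $\kappa_k=1$.

For a rational instance, $L$ denotes the input length. Polynomials are listed by monomials, with coefficients in binary and exponents in unary. Representations as in Definition 1 also count towards $L$.

The letter $K$ denotes a constant at least $1$ which depends only on the instance and may change from line to line. For rational instances, every such constant in Sections 3, 4.1 and 4.2 is at most $2^{\operatorname{poly}(L)}$, for a universal polynomial.

### 2.2. Known tools

**Hoffman's bound** [13, 14]. For each matrix $M$ there is a constant $K_M$ such that, whenever $\{z:Mz\le q\}$ is nonempty, its distance from any point $z_0$ is at most $K_M\|(Mz_0-q)_+\|$. For rational $M$, one can take $\log K_M$ polynomial in the encoding length of $M$, whatever the real vector $q$ is. Equations count as pairs of inequalities.

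**Interpolation.** If a univariate polynomial of degree at most $d$ is bounded by $1$ in absolute value on $[0,1]$, then the absolute values of its coefficients sum to at most $d^{O(d)}$. This follows from Lagrange's formula at the nodes $j/d$.

**One objective** [9, Corollary 1.2]. Let a rational convex polynomial be bounded below on a nonempty rational polyhedron. A rational feasible point with value within $\delta$ of the minimum can be computed in time polynomial in the input length and $\log(1/\delta)$.

**Infinitesimals.** As in [1], $\mathbb E\supset\mathbb R$ is the field of Euclidean numbers of Alpha Theory [19], and $\eta$ is a positive infinitesimal. By the Transfer Principle, first-order statements true in $\mathbb R$ are true in $\mathbb E$.

## 3. Optimal sets of convex polynomials

### 3.1. Growth and constant directions

For each objective define
$$H_k=\int_{[0,1]^n}\nabla^2f_k(z)\,dz,\qquad g_k=\nabla f_k(0),\qquad V_k=\ker H_k,\qquad \rho_k(h)=\operatorname{dist}(h,V_k),$$
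and
$$D_k(y,x)=f_k(y)-f_k(x)-\nabla f_k(x)^T(y-x).$$
For rational data, $H_k$ is computed in polynomial time by integrating monomials. Its nonzero eigenvalues lie in $[1/K,K]$. Convexity gives
$$0\le D_k(y,x)\le(\nabla f_k(y)-\nabla f_k(x))^T(y-x).\tag{1}$$

**Lemma 1.** *If $h\in V_k$, then $\nabla f_k(z)^Th=g_k^Th$ for all $z$. Moreover, for all $x,y$ and with $D=D_k(y,x)$,*
$$\rho_k(y-x)\le K(1+\|x\|)^{d/2}\left(D^{1/d_k}+D^{1/2}\right).$$

*Proof.* If $h\in V_k$, the nonnegative polynomial $h^T\nabla^2f_k(z)h$ vanishes on the cube, and hence everywhere. The Hessian is positive semidefinite, so $\nabla^2f_k(z)h=0$ for all $z$. This proves the first claim.

Now put $h=y-x$ and $\varphi(u)=D_k(x+u,x)$. The polynomial $\varphi$ is convex and nonnegative, and $\varphi(sh)\le D$ for $0\le s\le1$. By interpolation, for every $\lambda\ge1$,
$$\varphi(s\lambda h)\le KD\lambda^{d_k}\qquad(0\le s\le1).$$
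For $z\in[0,1]^n$ one also has $\varphi(2(z-x))\le K(1+\|x\|)^d$. Taking midpoints gives
$$0\le\varphi\left(z-x+\tfrac12s\lambda h\right)\le K\left((1+\|x\|)^d+D\lambda^{d_k}\right)\qquad(0\le s\le1).$$
The coefficient of $s^2$ in this polynomial is $\lambda^2h^T\nabla^2f_k(z)h/8$. Interpolation and integration over $z$ yield
$$\rho_k(h)^2\le Kh^TH_kh\le K\lambda^{-2}\left((1+\|x\|)^d+D\lambda^{d_k}\right).$$
Choose $\lambda=D^{-1/d_k}$ if $0<D\le1$, and $\lambda=1$ if $D>1$. If $D=0$, let $\lambda\to\infty$. ∎

Let $C_k$ be the matrix obtained by stacking $H_1,g_1^T,\dots,H_k,g_k^T$, and put $W_k=\ker C_k$. The matrix $C_0$ is empty and $W_0=\mathbb R^n$. By Lemma 1, translations by vectors of $W_k$ leave $f_1,\dots,f_k$ unchanged. For $x\in P$ define
$$P_k(x)=P\cap(x+W_k),\qquad S_k(x)=\operatorname*{argmin}_{z\in P_{k-1}(x)}f_k(z).$$
The set $S_k(x)$ is the outcome of level $k$ when the earlier levels have stopped at $x$.

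**Lemma 2.** *Let $x\in P$ and $y\in S_k(x)$. Then $S_k(x)=P_k(y)$. If $P$ is a polytope and $f_k(x)-f_k(y)\le\delta\le1$, then $\operatorname{dist}(x,S_k(x))\le K\delta^{1/d}$.*

*Proof.* Clearly $P_k(y)\subseteq S_k(x)$. For $z\in P_{k-1}(x)$,
$$f_k(z)-f_k(y)=\nabla f_k(y)^T(z-y)+D_k(z,y),$$
and both terms on the right are nonnegative. If $z\in S_k(x)$, both vanish. Lemma 1 then gives $z-y\in V_k$ and $g_k^T(z-y)=0$, so $z\in P_k(y)$.

For the second claim take $z=x$. Both terms are at most $\delta$, so $\rho_k(x-y)\le K\delta^{1/d}$. Since $\nabla f_k(y)-g_k$ is orthogonal to $V_k$,
$$|g_k^T(x-y)|\le\delta+K\rho_k(x-y).$$
Hence $\|C_k(x-y)\|\le K\delta^{1/d}$. Apply Hoffman's bound to $P_k(y)$. ∎

By induction, $X_k=S_k(x)$ for every $x\in X_{k-1}$, and $X_k=P_k(y)$ for every $y\in X_k$.

### 3.2. How errors pass from one level to the next

Lemma 3 splits a feasible displacement into a part that respects given equations and a small remainder. Lemma 4 uses it to bound the sensitivity of $S_k$.

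**Lemma 3.** *Let $y,y'\in P$ and $\Delta=y'-y$, and let $M,N$ be matrices with $n$ columns. There is a splitting $\Delta=h+r$ such that*
$$Mh=0,\qquad\|r\|\le K'\|M\Delta\|,\qquad y+h\in P,\qquad y'-h\in P,\qquad(Nr)^T(Nh)\ge0 .$$
*The constant $K'$ depends only on $A,M,N$. If these are rational, $\log K'$ is polynomially bounded in their encoding length.*

*Proof.* Consider the following linear system in $r$. Require $Mr=M\Delta$, and for every row $a^T$ of $A$ or $N$ require $a^Tr$ to lie between $0$ and $a^T\Delta$. The point $r=\Delta$ is feasible, and $r=0$ can violate only the equations $Mr=M\Delta$. Hoffman's bound gives a solution with $\|r\|\le K'\|M\Delta\|$.

For $h=\Delta-r$, each $a^Th$ also lies between $0$ and $a^T\Delta$. Thus $a^Tr$ and $a^Th$ have nonnegative product. Moreover, $a^T(y+h)$ and $a^T(y'-h)$ lie between $a^Ty$ and $a^Ty'$. ∎

The matrix $N$ is empty unless specified.

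**Lemma 4.** *Let $x,x'\in P$, $y\in S_k(x)$, $y'\in S_k(x')$ and $e=\|x-x'\|$.*

1. *If $P$ is a polytope, then $\operatorname{dist}(y',S_k(x))\le Ke^{2/d_k}$.*
2. *If $f_k$ is of norm type, then $\operatorname{dist}(y',S_k(x))\le Ke$, for any polyhedron $P$.*

*Proof.* Put $\Delta=y'-y$. Then $\|C_{k-1}\Delta\|=\|C_{k-1}(x'-x)\|\le Ke$. Whenever Lemma 3 is applied with a matrix $M$ containing the rows of $C_{k-1}$, one has $y+h\in P_{k-1}(x)$ and $y'-h\in P_{k-1}(x')$. Optimality of $y$ and $y'$ gives
$$\nabla f_k(y)^Th\ \ge\ 0\ \ge\ \nabla f_k(y')^Th.\tag{2}$$

First let $M$ consist of $C_{k-1}$ and $H_k$. Then $h\in V_k$, so both outer terms in (2) equal $g_k^Th$, which must vanish. Hence $y+h\in P_k(y)=S_k(x)$, and
$$\operatorname{dist}(y',S_k(x))\le\|r\|\le K(e+\rho_k(\Delta)).\tag{3}$$
It remains to bound $\rho_k(\Delta)$.

*Part 1.* Split again, with $M=C_{k-1}$, and put $Q=\int_0^1\nabla^2f_k(y+s\Delta)\,ds$. By (2), $\Delta^TQ(\Delta-r)\le0$. The Cauchy–Schwarz inequality for $Q$ implies
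$$\Delta^TQ\Delta\le r^TQr\le Ke^2 .$$
By (1), $D_k(y',y)\le Ke^2$. Since $e\le K$, Lemma 1 and (3) prove the claim.

*Part 2.* For $\theta\ge e$, call an index $j$ *small* if $\|B_j\Delta\|\le\theta$. Split with $M$ consisting of $C_{k-1}$ and the matrices $B_j$ of the small indices. Then $\|r\|\le K_0\theta$, where $K_0\le K$ can be chosen independently of $\theta$ and of the set of small indices.

Put $\Gamma=2+dK_0\max_j\|B_j\|$. One of the $J+1$ intervals $(\Gamma^ie,\Gamma^{i+1}e]$, $0\le i\le J$, contains none of the numbers $\|B_j\Delta\|$. Choose $\theta=\Gamma^ie$ accordingly. Every index that is not small then satisfies $\|B_j\Delta\|>\Gamma\theta$.

The Hessian of $u\mapsto\|u\|^{2p}$ has eigenvalues between $2p\|u\|^{2p-2}$ and $2p-1$ times that number. Let $Q_j$ be the average Hessian of $\omega_j\|u\|^{2p_j}$ on the segment from $B_jy-b_j$ to $B_jy'-b_j$. Then $m_jI\preceq Q_j\preceq d\,m_jI$ for some $m_j$, which is positive if $B_j\Delta\ne0$. By (2),
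$$0\ge(\nabla f_k(y')-\nabla f_k(y))^Th=\sum_{j\text{ not small}}(B_j\Delta)^TQ_j(B_j\Delta-B_jr).$$
Each summand is at least
$$m_j\|B_j\Delta\|\left(\|B_j\Delta\|-d\|B_j\|K_0\theta\right)>0 .$$
So every index is small, and $\|B_j\Delta\|\le\Gamma^Je\le Ke$ for all $j$. Since $\bigcap_j\ker B_j\subseteq V_k$, Hoffman's bound gives $\rho_k(\Delta)\le Ke$. Conclude by (3). ∎

## 4. Scalarization with finite and infinitesimal weights

### 4.1. Infeasibility and unboundedness

Existence of an optimum can be decided without solving any level.

**Proposition 1.** *For a rational instance, one can decide in time polynomial in $L$ whether $X^*\ne\emptyset$. If so, $X^*$ contains a point of norm at most $2^{\kappa\operatorname{poly}(L)}$.*

*Proof.* Use linear programming to test $P$ and the $l$ systems
$$Ah\le0,\qquad C_{k-1}h=0,\qquad H_kh=0,\qquad g_k^Th\le-1.\tag{4}$$
If $P=\emptyset$, there is no optimum. If the $k$-th system is solvable, then either $X_{k-1}$ is empty or $f_k$ is unbounded below on it, so again $X^*=\emptyset$. Suppose that $P\neq\emptyset$ and no system (4) is solvable.

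Fix $k$ and $x\in P$, and let $z\in P_{k-1}(x)$ satisfy $f_k(z)\le f_k(x)$. The linear program
$$\min\{g_k^Tu:\ Au\le b,\ C_{k-1}u=C_{k-1}x,\ H_ku=H_kz\}$$
is feasible and bounded. Cramer's rule, applied to a minimal optimal face, gives a solution $u$ with
$$\|u\|\le K(1+\|x\|+\rho_k(z)).$$
Also $f_k(u)\le f_k(z)$ and $\rho_k(u)=\rho_k(z)$. Lemma 1 at the origin gives
$$\rho_k(u)^2\le K(1+D_k(u,0))\le K\left((1+\|x\|)^{d_k}+\rho_k(u)\right).$$
Therefore $\|u\|\le K(1+\|x\|)^{d_k/2}$. The minimization defining $S_k(x)$ can be restricted to this ball, so $S_k(x)$ has a point in it.

If $f_k$ is of norm type, choose $x^0\in P$ of norm at most $K$. The argument above gives a point of $S_k(x^0)$ of norm at most $K$. By Lemma 4(2), $S_k(x)$ then has a point of norm at most $K(1+\|x\|)$.

Thus every $X_k$ is nonempty, and $R_k=1+\operatorname{dist}(0,X_k)$ satisfies $R_0\le K$ and $R_k\le KR_{k-1}^{\kappa_k}$. It follows that $\log R_l\le(l+1)\kappa\log K$. ∎

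### 4.2. Convergence and complexity

The next definition describes a point that passes a separate accuracy test at every level. Proposition 2 bounds its distance from the true optimal set.

**Definition 2 ($\delta$-solution).** A point $x\in P$ is a *$\delta$-solution* if $f_k(x)\le f_k(z)+\delta$ for every $k$ and every $z\in P_{k-1}(x)$.

**Proposition 2.** *If $P$ is a polytope and $\delta\le1$, every $\delta$-solution $x$ satisfies $\operatorname{dist}(x,X^*)\le K\delta^{1/(d\kappa)}$.*

*Proof.* Put $e_k=\operatorname{dist}(x,X_k)$, so that $e_0=0$. By Lemma 2, some $y'\in S_k(x)$ lies within $K\delta^{1/d}$ of $x$. If $\bar x\in X_{k-1}$ is nearest to $x$, then $S_k(\bar x)=X_k$. Lemma 4 gives $\operatorname{dist}(y',X_k)\le Ke_{k-1}^{1/\kappa_k}$. Hence, with one constant $K$ for all levels,
$$e_k\le K\left(\delta^{1/d}+e_{k-1}^{1/\kappa_k}\right).$$
Induction gives $e_k\le(2K)^k\delta^{1/(d\kappa_1\cdots\kappa_k)}$. For rational instances, $(2K)^l\le2^{\operatorname{poly}(L)}$. ∎

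**Theorem 1 (Complexity).** *Consider a rational instance with globally convex objectives, and let $0<\varepsilon\le1/2$.*

1. *If $P$ is a polytope, there is $K\le2^{\operatorname{poly}(L)}$ with the following property. For $0<w\le(\varepsilon/K)^{d\kappa}$, every $x\in P$ with $F_w(x)\le\min_PF_w+w^l$ lies within $\varepsilon$ of $X^*$.*
2. *For any polyhedron $P$, a deterministic algorithm either reports correctly that $X^*=\emptyset$ or returns a rational $x\in P$ within $\varepsilon$ of $X^*$. It uses $\operatorname{poly}(L,\kappa,\log(1/\varepsilon))$ bit operations.*

*Proof.* For part 1, let $z\in P_{k-1}(x)$. In the inequality $F_w(x)-F_w(z)\le w^l$, the first $k-1$ objectives cancel. Dividing by $w^{k-1}$, and bounding the later objectives on $P$, gives $f_k(x)-f_k(z)\le Kw$. So $x$ is a $Kw$-solution, and Proposition 2 proves the claim after enlarging $K$.

For part 2, proceed as follows.

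1. Test whether $X^*\neq\emptyset$ by Proposition 1, and stop if it is empty.
2. Intersect $P$ with $[-R,R]^n$, where $R$ is the bound of Proposition 1.
3. Take the largest power of two $w$ allowed by part 1 for the new instance.
4. Minimize $F_w$ to accuracy $w^l$ by the algorithm of [9].

The box meets $X^*$, so the optimal set of the new instance is $X^*\cap[-R,R]^n$. Its input length is at most $\kappa\operatorname{poly}(L)$. Hence the encoding length of $F_w$ and $\log(1/w^l)$ are both $\operatorname{poly}(L,\kappa,\log(1/\varepsilon))$. ∎

In particular, the running time is polynomial for any number of quadratic or norm-type objectives. It remains polynomial if one inserts a fixed number of arbitrary convex polynomial objectives, or $O(\log L)$ such objectives of fixed degree.

### 4.3. The order of the scalarization error

For a fixed instance, the exponent $2/d$ of Lemma 4 improves to $2/(d-1)$. The idea is to choose the splitting so that the Hessian at the optimum contributes with a favourable sign. In this subsection the data may be real, and no size bound on $K$ is claimed.

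**Theorem 2 (Order of the error).** *Let $P$ be a polytope, and let the objectives be globally convex of degree at most $d$, where $d\ge4$ is even. There is $K$ such that, for $0<w\le1$, every minimizer $x$ of $F_w$ over $P$ satisfies*
$$\operatorname{dist}(x,X_k)\le Kw^{\gamma_k},\qquad\gamma_k=\frac{2^{k-1}}{(d-1)^k},\qquad k=1,\dots,l.$$

*Proof.* Put $e_k=\operatorname{dist}(x,X_k)$, fix $k$, and write $e=e_{k-1}$. Optimality of $x$ for $F_w$ gives
$$\nabla f_k(x)^Th\le Kw\|h\|\qquad\text{whenever }h\in W_{k-1}\text{ and }x-h\in P.\tag{5}$$
Let $y\in X_k$ be nearest to $x$, and put $\Delta=x-y$. Since $C_{k-1}z$ is constant on $X_{k-1}$, one has $\|C_{k-1}\Delta\|\le Ke$.

Split $\Delta$ by Lemma 3, with $M$ consisting of $C_{k-1}$ and $H_k$. Then $h\in V_k$ and $y+h\in X_{k-1}$. Optimality of $y$ and (5) give $0\le g_k^Th\le Kw$. By Hoffman's bound, $y+h$ lies within $Kw$ of $X_k=P_k(y)$. Therefore
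$$e_k\le K(e+w+\rho_k(\Delta)).\tag{6}$$

The matrix $Q=\nabla^2f_k(y)$ is the same for all $y\in X_k$, because $f_k$ is invariant under translations by $W_k$. Take a new splitting $\Delta=h+r$, with $M=C_{k-1}$ and $N=Q^{1/2}$. It satisfies
$$\|r\|\le Ke,\qquad r^TQh\ge0,\qquad\nabla f_k(y)^Th\ge0 .$$
Taylor's formula gives
$$\nabla f_k(y+r)^Th\ge\nabla f_k(y)^Th+r^TQh-K\|r\|^2\|h\|\ge-Ke^2\|h\|.$$
Since $x=(y+r)+h$, combining this with (1) and (5) yields
$$D_k(x,y+r)\le K(w+e^2)\|h\|.$$
By (6), $\|h\|\le e_k+Ke\le K(e+w+\rho_k(h))$. As $D_k$ is bounded on $P\times P$, Lemma 1 now gives
$$\rho_k(h)^d\le K(w+e^2)(e+w+\rho_k(h)).$$
So either $\rho_k(h)\le e+w$, or $\rho_k(h)^{d-1}\le K(w+e^2)$. Recall that $e$ is bounded and $d-1\ge2$. In both cases (6) implies
$$e_k\le K(w+e_{k-1}^2)^{1/(d-1)} .$$
The theorem follows by induction from $e_0=0$, since $2\gamma_k\le1$ for all $k$. ∎

Proposition 1 of [1] compares real points under infinitesimal weights. A non-Archimedean solver works in $\mathbb E^n$, where the scalarized minimizer can be a different point. The next statement covers that situation.

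**Corollary 1.** *Under the assumptions of Theorem 2, $F_\eta$ attains its minimum on $\{x\in\mathbb E^n:Ax\le b\}$. Every minimizer lies within $K\eta^{\gamma_l}$ of the extension of $X^*$ to $\mathbb E^n$, and its standard part belongs to $X^*$.*

*Proof.* Transfer the existence of a minimizer and Theorem 2, with the same real $K$. The error is infinitesimal and $X^*$ is compact. ∎

## 5. Worst-case instances

The first two families use the polynomial
$$a(x,y)=y^d+x^4+x^2(y-1)^2+12x^2 ,\tag{7}$$
which is convex for even $d\ge4$ (Appendix A). Its derivatives are
$$\partial_ya=d\,y^{d-1}+2x^2y-2x^2,\qquad\partial_xa=x\,u(x,y),$$
where $u(x,y)=4x^2+2(y-1)^2+24$. On $[0,1]^2$ one has $24\le u\le30$.

The weighted sums in these two families are coercive convex polynomials. Each has a unique minimizer on the whole space, since a segment of minimizers would extend to a line.

### 5.1. Instance 1: the exponent is sharp

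Take $P=[-1,1]^l$ and
$$f_1=x_1^d,\qquad f_2=a(x_1,x_2)-x_1,\qquad f_k=a(x_{k-1},x_k)\quad(3\le k\le l).\tag{8}$$

**Theorem 3.** *Let $l\ge2$ and let $d\ge4$ be even. Problem (8) has $X^*=\{0\}$. For $0<w\le2^{-36}$, the minimizer of $F_w$ satisfies $x_k\ge w^{\gamma_k}/60$ for every $k$.*

*Proof.* Since $a(0,y)=y^d$, the objectives set the variables to zero one after another.

Put $u_k=u(x_k,x_{k+1})$ for $k<l$, and $u_l=0$. The unconstrained minimizer of $F_w$ solves
$$d\,x_1^{d-1}+wu_1x_1=w,\qquad d\,x_k^{d-1}+wu_kx_k+2x_{k-1}^2x_k=2x_{k-1}^2\quad(k\ge2).$$
These equations give $0<x_k<1$ successively. So this point is also the minimizer over $P$, and $u_k\le30$.

In the first equation, one of the two terms on the left is at least $w/2$. As $2d\le2^{d-1}$, this gives $x_1\ge\min(w^{\gamma_1}/2,\,1/60)$.

For $k\ge2$, one of the three terms on the left is at least $2x_{k-1}^2/3$. Hence
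$$x_k\ge\min\left\{\tfrac12x_{k-1}^{2/(d-1)},\ \frac{x_{k-1}^2}{45w},\ \frac13\right\}.$$
Assume $x_{k-1}\ge w^{\gamma_{k-1}}/60$. The first entry is at least $\frac12\,60^{-2/3}w^{\gamma_k}\ge w^{\gamma_k}/60$. Since $\gamma_{k-1}\le1/3$, the second is at least $w^{-1/3}/(45\cdot3600)\ge1/60$. This completes the induction. ∎

For example, with ten quartic objectives, the weight $w=10^{-100}$ leaves an error above $2\cdot10^{-3}$, even in exact arithmetic.

The instance also limits number formats based on integer powers of one infinitesimal $\zeta$, such as the one used in [1]. By Theorems 2 and 3 and transfer, the last coordinate of the minimizer of $F_\eta$ has order exactly $\eta^{\gamma_l}$. If $\eta=\zeta^m$, this is an integer power of $\zeta$ only when $(d-1)^l$ divides $m$.

### 5.2. Instance 2: no tuning of real weights helps

Instance 1 concerns weights in geometric progression. The next instance allows arbitrary positive weights. Take $d=4$ in (7), an integer $p\ge4$, $n=3p$, $P=[-1,1]^n$, and the $l=3p+1$ objectives
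$$f_1=(2x_1-1)^2,\qquad f_k=\begin{cases}a(x_{k-1},x_k)+x_k^2,&2\le k\le p,\\ a(x_{k-1},x_k),&p<k\le n,\end{cases}\qquad f_{n+1}=x_n^2 .\tag{9}$$

**Theorem 4.** *Let $\beta_1,\dots,\beta_l$ be positive real numbers with $\beta_k/\beta_{k+1}\le2^{2^{p-1}}$ for all $k<l$. The minimizer of $\sum_k\beta_kf_k$ over $P$ lies at distance more than $1/13$ from the unique lexicographic optimum of (9).*

*Proof.* The objectives fix the coordinates $x_k^*\in(0,1)$ successively, starting from $x_1^*=1/2$. Write $x=x_{k-1}^*$ and $y=x_k^*$.

For $2\le k\le p$, the equation $4y^3+2x^2y+2y=2x^2$ gives $y/4\ge(x/4)^2$. Hence $x_p^*\ge8^{-2^{p-1}}$.

For $p<k\le n$, the equation $4y^3+2x^2y=2x^2$ gives $y\ge1/2$ or $(4y)^3\ge(4x)^2$. Thus $\min(1,4y)\ge\min(1,4x)^{2/3}$. Since $2^{p-1}(2/3)^{2p}\le1/2$, one gets
$$x_n^*\ge\tfrac14\,8^{-1/2}>\tfrac1{12} .$$

Now let $x$ be the unconstrained minimizer of the weighted sum. Its first stationarity equation gives $0<x_1<1/2$. For $k\ge2$ the equations are
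$$4x_k^3+2x_{k-1}^2x_k+\sigma_kx_k+\frac{\beta_{k+1}}{\beta_k}u_kx_k=2x_{k-1}^2 .$$
Here $\sigma_k=2$ for $k\le p$ and $\sigma_k=0$ otherwise, while $u_k=u(x_k,x_{k+1})$ for $k<n$ and $u_n=2$. All coordinates lie in $(0,1)$, so $x$ is also the minimizer over $P$.

For $2\le k\le p$ one has $x_k\le x_{k-1}^2$, so $x_p\le2^{-2^{p-1}}$. For $k>p$, induction gives
$$x_k\le\frac{\beta_k}{\beta_{k+1}}x_{k-1}^2\le2^{-2^{p-1}} .$$
Therefore $x_n^*-x_n>1/12-1/256>1/13$. ∎

### 5.3. Instance 3: hardness of approximation

The obstruction is not specific to scalarization. An *arithmetic circuit* starts from the constant $1$ and has gates $+,-,\times$ with two inputs each. PosSLP asks whether its output is positive. It captures the Boolean problems solvable in polynomial time with exact unit-cost arithmetic, and the sum-of-square-roots problem reduces to it [10]. No polynomial-time algorithm for it is known.

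A polynomial is *sos-convex* if its Hessian quadratic form is a sum of squares of polynomials in the point and the direction. This is an explicit certificate of convexity.

**Theorem 5 (Hardness).** *From an arithmetic circuit of depth $\tau\ge1$ one can construct, in polynomial time, an unconstrained lexicographic program with the following properties.*

1. *It has $O(\tau)$ sos-convex objectives of degree at most four, with polynomially bounded integer coefficients.*
2. *Its optimum is unique and has polynomially bounded norm.*
3. *The last objective is one of the variables. Its optimal value is at least $1/4$ if the circuit's output is positive, and at most $-1/4$ otherwise.*

*Hence approximating the optimum, or the last optimal value, within $1/5$ is PosSLP-hard.*

*Proof.* The construction evaluates the circuit exactly up to a positive factor, and then enlarges that factor.

*Step 1: normalizing the output.* Delete the gates that do not feed the output, so that at most $2^{\tau+1}$ remain. Replace the output $\nu$ by $2\nu-1$, and adjust $\tau$. Now $\nu\ne0$.

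Put $T_j=2^{2^j}$, so that $1\le|\nu|\le T_\tau$. Starting from $\xi_\tau=\nu$, apply a scaled Newton iteration for the sign function (see [18, Chapter 5]):
$$\xi_{j-1}=\frac{\xi_j+1/\xi_j}{2T_{j-1}} .$$
It preserves the sign. It also keeps $1/T_j\le|\xi_j|\le T_j$, because $2\le|\xi_j+1/\xi_j|\le2T_j=2T_{j-1}^2$.

On a numerator and a denominator, the iteration is $(p,q)\mapsto(p^2+q^2,\,2T_{j-1}pq)$. This gives a circuit of polynomial size $s$ and depth $\tau'=O(\tau)$, two of whose gates hold nonzero integers $p,q$. Their ratio $\xi=p/q$ satisfies
$$\tfrac12\le|\xi|\le2,\qquad\operatorname{sign}\xi=\operatorname{sign}\nu .$$

*Step 2: one objective applies one quadratic map.* Let $B$ be a homogeneous quadratic map, with $B_g(x)=\sum_{i,j}b_{gij}x_ix_j$, $b_{gij}=b_{gji}$ and $\sum b_{gij}^2\le\Lambda^2$. Define
$$G_B(x,y)=\left(\|x\|^2+\|y\|^2\right)^2-4y^TB(x)+10\Lambda^2\|x\|^2 .\tag{10}$$
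This polynomial is sos-convex jointly in $(x,y)$, by Appendix B. For fixed $x\ne0$ it is strongly convex in $y$, and its minimizer satisfies
$$y=\frac{B(x)}{\|x\|^2+\|y\|^2}.\tag{11}$$
Thus $y$ is exactly a positive multiple of $B(x)$. Moreover $\|y\|\le\Lambda$, because $\|B(x)\|\le\Lambda\|x\|^2$.

Three maps are used. The first has a coordinate $0$ for the constant and one coordinate for every gate. Put $B^{\rm circ}_0(x)=x_0^2$. For a gate $g$ with inputs $i,j$, put $B^{\rm circ}_g(x)=x_ix_j$ or $x_0(x_i\pm x_j)$, according to its operation. The other two maps are
$$B^{\rm out}(x)=(x_{[q]}^2,\ x_{[p]}x_{[q]}),\qquad B^{\rm amp}(x_1,x_2)=10\,(x_1^2,\ x_1x_2),$$
where $[p]$ and $[q]$ index the gates holding $p$ and $q$. One integer $\Lambda=O(s)$ serves for all three.

The variables form blocks $x^0,x^1,\dots$. The first objective is $\|x^0-v^0\|^2$, with $v^0=(1,0,\dots,0)$. The following ones are $G_B(x^{j-1},x^j)$ for $j=1,2,\dots$. They use $B^{\rm circ}$ for $\tau'$ levels, then $B^{\rm out}$ once, and then $B^{\rm amp}$ for
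$$m=2\left(\tau'+1+\lceil\log_2\log_2(2\Lambda^2)\rceil\right)$$
levels. At each level the old block is already fixed and the new block is still free. So the blocks are determined uniquely by (11), and each has norm at most $\Lambda$.

*Step 3: evaluating the circuit.* Put $v^j=B^{\rm circ}(v^{j-1})$. By induction, $v^j_0=1$ and $v^j$ holds the correct value of every gate of depth at most $j$. By (11), $x^j=\lambda_jv^j$ for $j\le\tau'$, where
$$\lambda_0=1,\qquad\lambda_j\ge\frac{\lambda_{j-1}^2}{2\Lambda^2}.$$
Since $q^2\ge1$, the block produced by $B^{\rm out}$ equals $\lambda(1,\xi)$ with
$$\lambda\ge(2\Lambda^2)^{-2^{\tau'+1}} .$$

*Step 4: enlarging the factor.* A level using $B^{\rm amp}$ sends $\lambda(1,\xi)$ to $\lambda'(1,\xi)$, where $\lambda'>0$ and
$$(1+\xi^2)(\lambda^2+\lambda'^2)\lambda'=10\lambda^2 .$$
As $1+\xi^2\le5$, one has $\lambda^2\lambda'+\lambda'^3\ge2\lambda^2$. Therefore $\lambda'\ge1$ or $\lambda'^3\ge\lambda^2$, so
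$$\min(1,\lambda')\ge\min(1,\lambda)^{2/3}.$$
Since $(2/3)^m\le2^{-m/2}$, the factor is at least $1/2$ after $m$ levels. The second coordinate of the last block then has the sign of $\nu$ and absolute value at least $1/4$. Take it as the last objective. The number of objectives is $\tau'+m+3=O(\tau)$. ∎

For quartics, Theorem 1 gives time $2^{O(l)}\operatorname{poly}(L)$ at constant accuracy. By Theorem 5, time $2^{o(l)}\operatorname{poly}(L)$ would decide PosSLP for circuits with $s$ gates in time $2^{o(s)}$.

### 5.4. Instance 4: quadratic constraints

Lexicographic semidefinite programming is the extension proposed in the conclusions of [1]. It meets the same obstacle, even with linear objectives and a strictly feasible bounded region. The construction is simpler than the previous one and closer to [11, 12].

**Proposition 3.** *With an unrestricted number of linear objectives, it is PosSLP-hard to approximate the lexicographic optimum within $1/4$ over a bounded set that is defined by convex quadratic inequalities and contains a unit ball.*

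*Proof.* First allow each objective to be the maximum of two convex quadratics on $[-2,2]^n$. Each objective fixes a new variable $y$ from variables already fixed, in one of three ways.

- For affine $\ell$, the objective $\max\{y-\ell,\ \ell-y\}$ sets $y=\ell$.
- The objective $\max\{2u^2-y,\ y\}$ sets $y=u^2$.
- If $z>0$ and $|u|\ge z^2$, the objective $\max\{y^2,\ (y-z)^2+u\}$ sets $y=z$ for $u>0$ and $y=0$ for $u<0$. Indeed, at the stated point a function attaining the maximum is at its own unique minimum. Thus $2y-z=z\operatorname{sign}u$.

Products are available through $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$.

Take a circuit of depth $\tau$ with output $\nu\ne0$. Compute $z_j=2^{-2^j}$ for $0\le j\le\tau$, and compute $z_jv$ for every gate value $v$ of depth at most $j$. The required identities are
$$z_juv=(z_{j-1}u)(z_{j-1}v),\qquad z_j(u\pm v)=z_{j-1}(z_{j-1}u)\pm z_{j-1}(z_{j-1}v).$$
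All these values lie in $[-1,1]$.

Since $|z_\tau\nu|\ge z_{\tau-1}^2$, the third operation produces $z_{\tau-1}\operatorname{sign}\nu$. Repeating it produces $z_{\tau-2}\operatorname{sign}\nu$, and finally $\frac12\operatorname{sign}\nu$.

Now replace the $k$-th objective by a new variable $t_k\le30$, constrained to be at least both of its quadratics. All the quadratics are bounded by $20$ in absolute value on the box. The feasible set is therefore bounded, and it contains the unit ball centred where the original variables are $0$ and every $t_k$ is $25$. ∎

Convex quadratic inequalities are semidefinite constraints by Schur complementation, so the hardness carries over.

## 6. Conclusions

For globally convex polynomial objectives on a polytope, scalarization with infinitesimal weights is always correct. For even degree $d\ge4$ and $l\ge2$ objectives, its worst error has order exactly $\eta^{2^{l-1}/(d-1)^l}$. Real weights of polynomial length can replace the infinitesimal for rational quadratic and norm-type objectives, whatever their number. From degree four onwards this fails in general, and approximating the optimum by any method is PosSLP-hard, although each objective alone can be approximately minimized in polynomial time.

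Two limits should be noted. The lower bounds on weights are unconditional, while those on running time are relative to PosSLP. Also, the sharp exponent of Theorem 2 comes with an instance-dependent constant. The effective bound of Theorem 1 grows by $d/2$ per level rather than $(d-1)/2$, and that base is not claimed to be optimal.

## Appendix A. Convexity of the cost function in Instances 1 and 2

For the polynomial (7),
$$a_{xx}=12x^2+2(y-1)^2+24,\qquad a_{xy}=4x(y-1),\qquad a_{yy}=d(d-1)y^{d-2}+2x^2 .$$
Since $d\ge4$ is even,
$$a_{xx}a_{yy}-a_{xy}^2\ge x^2\left(144y^{d-2}+48-12(y-1)^2\right).$$
If $|y|\le1$, then $12(y-1)^2\le48$. If $|y|\ge1$, then $12(y-1)^2\le48y^2\le144y^{d-2}$. The determinant is therefore nonnegative, and $a_{xx}>0$, so $a$ is convex.

## Appendix B. Convexity of the cost function in Instance 3

Take a direction $(h,v)$ and put $c_{gi}=\sum_jb_{gij}h_j$. The second derivative of (10) in this direction is
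$$4(\|x\|^2+\|y\|^2)(\|h\|^2+\|v\|^2)+8(x^Th+y^Tv)^2-8\sum_{g,i}y_gh_ic_{gi}-16\sum_{g,i}v_gx_ic_{gi}+20\Lambda^2\|h\|^2 .$$
Completing squares rewrites it as
$$\begin{aligned}&4\|x\|^2\|h\|^2+4\|y\|^2\|v\|^2+8(x^Th+y^Tv)^2\\&\quad+4\sum_{g,i}(y_gh_i-c_{gi})^2+4\sum_{g,i}(v_gx_i-2c_{gi})^2+20\Big(\Lambda^2\|h\|^2-\sum_{g,i}c_{gi}^2\Big).\end{aligned}$$
By the Cauchy–Schwarz inequality, the last bracket is a positive semidefinite quadratic form in $h$. The whole expression is thus a sum of squares.
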